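# Constrained First-Order Convex Fitting and Its Application to Demand and Traffic Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent minimizes an unknown separable convex cost, minus a linear price term, over a known polytope in $[0,1]^d$. Prices and polytopes come from an arbitrary distribution. How many past choices are needed to predict the next one within $\varepsilon$ in every coordinate, with probability $1-\delta$? Assuming only that choices are unique, we show that the answer is governed by a geometric quantity $\Lambda$, an integrated form of the *circuit imbalance* of linear programming. For $\delta\le1/4$ and $\varepsilon\to0$, the sample complexity is $\Lambda/(\varepsilon\delta)$ up to a factor $O(d)$ in each direction. No bound on slopes or curvature is needed.

For equilibrium traffic under tolls we obtain a dichotomy. With a single origin, $O(d^2/(\varepsilon\delta))$ observations and polynomial time suffice on every network with $d$ edges. With two origin–destination pairs, some networks require $2^{\Omega(d)}$ observations at constant accuracy, even if only one latency function is unknown. Finally, if slopes are bounded and prices have bounded conditional densities, polynomially many unbiased noisy observations suffice under arbitrary convex constraints.

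## 1 Introduction

Consider a road authority that posts tolls $\tau$ on the $d$ edges of a network and records the resulting traffic $x$. The equilibrium minimizes $f(x)+\tau\cdot x$ over the feasible flows, where $f$ is a separable convex function determined by the unknown latencies (Beckmann, McGuire, and Winsten 1956). From its records, the authority would like to predict the traffic under new tolls. A seller who observes a buyer with a budget or a quota faces the same problem.

Dawkins, Han, and Xu (2022) approach such problems through *first-order convex fitting* (FCF). If the agent is unconstrained, every observation is a pair $(x,\nabla f(x))$. They show that gradients of separable convex functions are PAC learnable from such pairs, and they propose traffic prediction as an application.

Two obstacles separate that theorem from the application. Flow conservation always binds, so an observation reveals the gradient only up to unknown multipliers. Moreover, the quantity to be predicted is the choice, and nearly equal costs can produce very different choices. This leads to our question.

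> *Under which constraints can the choices of an agent with an arbitrary separable convex cost be predicted from polynomially many observations?*

### 1.1 Our Results and Techniques

We attach to every family of polytopes a *total imbalance* $\Lambda$. When choices are unique, it determines the sample complexity as $\varepsilon\to0$, up to a factor $O(d)$ in each direction (Theorem 1). For constraints $Ax=b$ with varying $b$, the lower bound holds for every $\varepsilon\le1/16$, and the governing quantity is the classical circuit imbalance $\kappa_A$ (Corollary 1).

The learner fits a table of slopes on a grid and maximizes the smallest gap between consecutive slopes. The data need not identify $f$, so we do not try to show that the table is accurate. Instead we show that any two choices that fit the same strictly increasing table are close. We join them by a path of minimizers and bound its speed using the circuits of the faces it visits.

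We then prove the dichotomy for traffic (Theorem 2). Last, we show that with bounded slopes and randomly perturbed prices the dependence on $\Lambda$ disappears, even for noisy observations (Theorem 3).

### 1.2 Related Work

Beigman and Vohra (2006) showed that general rational demand is not learnable. Under one budget constraint, Zadimoghaddam and Roth (2012) learn bundles of nearly optimal *value* for separable utilities with bounded second derivatives. Balcan et al. (2014) use sample compression to predict bundles for parametric classes. For traffic, Bertsimas, Gupta, and Paschalidis (2015) estimate latencies nonparametrically, but converting their guarantee into a bound on flows requires strong monotonicity. Bhaskar et al. (2014) choose tolls adaptively, whereas our learner is passive.

Circuit imbalance is known as a condition number for linear programming (Dadush et al. 2020; Ekbatani, Natura, and Végh 2022). Our Lemma 3 descends from the lifting bounds in those works and from the proximity theorems of Granot and Veinott (1985) and Hochbaum and Shanthikumar (1990). Lemma 2 is the sampling argument of Calafiore and Campi (2005).

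Multicommodity flows are known to be much less stable than single-commodity flows (Englert, Franke, and Olbrich 2010; Lin et al. 2011). Coupling two commodities through shared edges goes back to Itai (1978). To our knowledge, neither the characterization of sample complexity nor the dichotomy for prediction was previously known.

## 2 The Problem of Constrained First-Order Convex Fitting

Throughout, $\|\cdot\|$ is the maximum norm, and lengths are measured in it. A *cost* is a function $f(x)=\sum_{e=1}^d f_e(x_e)$ with each $f_e:[0,1]\to\mathbb R$ continuous and convex. Fix a family $\mathcal P$ of nonempty polytopes in $[0,1]^d$. A *context* is a pair $z=(P,p)\in\mathcal P\times\mathbb R^d$, in which the agent chooses
$$x_f(z)=\operatorname*{argmin}_{x\in P}\ f(x)-p\cdot x. \tag{1}$$

**Problem.** *[Constrained FCF] Contexts $z_1,\dots,z_T,z$ are drawn independently from an unknown distribution $\mathcal D$. Given the pairs $(z_i,x_f(z_i))$, construct a predictor $h$ with*
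$$\Pr\big[\|h(z)-x_f(z)\|>\varepsilon\big]\le\delta .$$

The probability covers the sample, the test context and the learner's coins. Let $m_{\mathcal P}(\varepsilon,\delta)$ be the least $T$ for which one learner succeeds for all $f$ and $\mathcal D$ such that the minimizer in (1) is almost surely unique. Uniqueness is automatic for strictly convex $f$. Some such assumption is needed, since an indifferent agent may choose anything.

A nonzero vector of a subspace $L\subseteq\mathbb R^d$ is *elementary* if its support is minimal among nonzero vectors of $L$. Every $u\in L$ has a *conformal decomposition* (Rockafellar 1969): $u=\sum_k g^k$, where each $g^k$ is elementary and each nonzero $g^k_e$ has the sign of $u_e$. In particular, $\sum_k|g^k_e|=|u_e|$.

The *circuit imbalance* $\kappa_A$ of a matrix $A$ is the largest ratio $\|g\|/|g_e|$ over elementary $g\in\ker A$ and $e$ with $g_e\ne0$. For a face $F$ of a polytope, $L(F)$ denotes the span of $F-F$.

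## 3 A Characterization of the Sample Complexity

Call a nondegenerate segment in some $P\in\mathcal P$ *elementary* if its direction is an elementary vector of $L(F)$, where $F$ is the smallest face of $P$ containing it. Its *$e$-shadow* is its projection onto coordinate $e$.

**Definition 1.** *[Total Imbalance] Let $\kappa_e(t)$ be the supremum of $\|g\|/|g_e|$ over the directions $g$ of elementary segments whose $e$-shadow has $t$ in its interior, and let $\kappa_e(t)=0$ if there are none. Put*
$$\Lambda_e=\int_0^1\kappa_e(t)\,dt,\qquad \Lambda=\sum_{e=1}^d\Lambda_e .$$

The function $\kappa_e$ is a supremum of multiples of indicators of open intervals, so it is measurable.

**Theorem 1.** *For every family $\mathcal P$, every $\varepsilon>0$ and every $0<\delta\le1/4$,*
$$m_{\mathcal P}(\varepsilon,\delta)\le\frac{2d\Lambda/\varepsilon+2d+1}{\delta},\qquad \liminf_{\varepsilon\to0}\ \varepsilon\delta\, m_{\mathcal P}(\varepsilon,\delta)\ge\frac{\max_e\Lambda_e}{16}\ge\frac{\Lambda}{16d}.$$

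We make three remarks. First, for fixed $\delta$ the sample complexity is $O(1/\varepsilon)$ if and only if $\Lambda<\infty$.

Second, $\Lambda$ depends only on the geometry of the faces. Polytopes with exponentially many facets can therefore have small $\Lambda$.

Third, the upper bound is constructive. If all $\kappa_e(t)$ are at most a known $\kappa$, a uniform grid achieves it with $d\kappa$ in place of $\Lambda$. For explicit rational prices and constraints, the learner then solves only linear and convex quadratic programs, of size polynomial in the input size and $\kappa/\varepsilon$.

### 3.1 Proof of Theorem 1

#### Proof of the Upper Bound

Assume $\Lambda<\infty$. For each $e$, choose a grid $G_e\subset[0,1]$ containing $0$ and $1$ such that $\kappa_e$ has integral at most $\varepsilon/(2d)$ over every cell. This can be done with
$$D:=\sum_e|G_e|\le 2d\Lambda/\varepsilon+2d.$$
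Let $x_e^-$ be the largest point of $G_e$ strictly below $x_e$, and let $x_e^+$ be the smallest point strictly above it. By convention, $0^-=0$ and $1^+=1$.

A *slope table* $\theta\in\mathbb R^D$ assigns a number $\theta_e(t)$ to each $t\in G_e$. It defines the box
$$B_\theta(x)=\prod_e\,[\theta_e(x_e^-),\theta_e(x_e^+)].$$
For $x\in P$, we say that $\theta$ *fits* $(P,p,x)$ if there is $v\in B_\theta(x)$ with
$$(v-p)\cdot(y-x)\ge0\quad\text{for all }y\in P. \tag{2}$$
The tables that fit one observation form a polyhedron. The margin objective below is analogous to the one that Dawkins, Han, and Xu use to select a surrogate.

> **Algorithm 1: Constrained FCF**
>
> 1. Maximize $\gamma\le1$ over tables $\theta$ that fit all observations and in which consecutive entries of each $\theta_e$ increase by at least $\gamma$. Among the maximizers, take the $\theta$ of least Euclidean norm.
> 2. Let $\hat f_e$ be an antiderivative of the piecewise linear interpolation of $\theta_e$.
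> 3. Return the predictor $h=x_{\hat f}$.

**Lemma 1.** *If every observed choice is the unique minimizer in (1), then step 1 returns $\gamma>0$.*

*Proof.* Choose $a\in(0,1/2)$ so that all grid points and observed coordinates other than $0$ and $1$ lie in $(a,1-a)$. Let $\theta_e(t)$ be a subgradient of $f_e$ at the point of $[a,1-a]$ nearest to $t$. This table is nondecreasing.

Fix an observation $(P,p,x)$ and a unit vector $u$ in the cone generated by $P-x$. For small $\alpha>0$, uniqueness and the monotonicity of slopes give
$$0<f(x+\alpha u)-f(x)-\alpha\,p\cdot u\le\alpha\max_{v\in B_\theta(x)}(v-p)\cdot u .$$
Since $P$ is a polytope, these unit vectors form a compact set. Hence the maximum stays positive, for all $u$ and all observations, when $\theta_e(t)$ is replaced by $\theta_e(t)+\gamma t$ with $\gamma>0$ small. For the new table,
$$\min_{y\in P}\ \max_{v\in B_\theta(x)}(v-p)\cdot(y-x)\ge0.$$
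The minimax theorem gives (2). ∎

**Lemma 2.** *The table returned in step 1 fails to fit a fresh observation with probability at most $(D+1)/(T+1)$.*

*Proof.* Run step 1 on all $T+1$ observations, obtaining $(\gamma^*,\theta^*)$. Let $C_i\subseteq\mathbb R^{D+1}$ be the feasible set of step 1 for observation $i$ alone. Let $C$ be the set of pairs that satisfy the constraints involving $\gamma$ and are strictly preferred to $(\gamma^*,\theta^*)$.

All these sets are convex. The $C_i$ have a common point, but none in $C$. By Helly's theorem, there is a set $J$ of at most $D+1$ indices with $C\cap\bigcap_{i\in J}C_i=\emptyset$.

Deleting an observation outside $J$ therefore leaves the solution unchanged, so the solution still fits the deleted observation. The claim follows because the observations are exchangeable. ∎

The next lemma is where the geometry of the constraints enters.

**Lemma 3.** *If a strictly increasing table fits both $(P,p,x)$ and $(P,p,x')$, then $\|x-x'\|\le\varepsilon$.*

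*Proof.* Let $v,v'$ be the witnesses in (2). Call a coordinate $e$ *far* if at least two points of $G_e$ lie strictly between $x_e$ and $x'_e$, and *near* otherwise. For far $e$, strict monotonicity of the table gives
$$w_e:=\frac{v'_e-v_e}{x'_e-x_e}>0 .$$
For $s\in[0,1]$, define
$$Q(y)=\sum_{e\text{ far}}\Big[(v_e-p_e)y_e+\frac{w_e}{2}(y_e-x_e)^2\Big],$$
$$P_s=\{y\in P:\ y_e=(1-s)x_e+sx'_e\text{ for all near }e\}.$$
Each slice $P_s$ is nonempty and $Q$ is strictly convex on it. Let $y(s)$ be the minimizer. On the far coordinates, $\nabla Q(x)=v-p$ and $\nabla Q(x')=v'-p$. So (2) gives $y(0)=x$ and $y(1)=x'$.

*The path is continuous and piecewise affine.* Let $N_F$ be the normal cone of a face $F$, and let $E$ be the span of the near coordinate vectors. By the optimality conditions, the graph of $y$ is the union over faces $F$ of the polytopes
$$\{(s,y):\ s\in[0,1],\ y\in F\cap P_s,\ -\nabla Q(y)\in N_F+E\}.$$
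A polytope contained in the graph of a function of one variable is a segment or a point. The graph is thus compact and consists of finitely many segments.

*The speed of the path.* On an open interval where $y$ is affine, $y(s)$ stays in the relative interior of one face $F$, and $\dot y\in L(F)$. If $g\in L(F)$ vanishes on the near coordinates, then $y(s)\pm\alpha g\in P_s$ for small $\alpha$. Hence $\nabla Q(y(s))\cdot g=0$, and differentiating in $s$ gives
$$\sum_{e\text{ far}}w_e\,\dot y_e\,g_e=0. \tag{3}$$

Take a conformal decomposition $\dot y=\sum_kg^k$ in $L(F)$. If some $g^k$ vanished on the near coordinates, the left side of (3) would be positive for $g=g^k$. So each $g^k$ is nonzero at some near coordinate $e$, and then $\|g^k\|\le\kappa_e(y_e(s))\,|g^k_e|$. Summing over $k$ and using conformality,
$$\|\dot y\|\le\sum_{e\text{ near}}\kappa_e(y_e(s))\,|\dot y_e| .$$

For near $e$, the coordinate $y_e(s)$ moves monotonically through at most two cells. Integrating over $s$ gives $\|x-x'\|\le d\cdot2\cdot\varepsilon/(2d)=\varepsilon$. ∎

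By Lemma 1, the returned table is almost surely strictly increasing. It fits the prediction $h(z)$, with witness $\nabla\hat f(h(z))$. By Lemma 2, it also fits $x_f(z)$, except with probability $(D+1)/(T+1)$. Taking $T=\lceil(D+1)/\delta\rceil-1$ and applying Lemma 3 proves the upper bound.

#### Proof of the Lower Bound

Contexts $z_1,\dots,z_M$ are *shattered* if there are points with $\|x^{i,0}-x^{i,1}\|>2\varepsilon$ and costs $f^\sigma$, for $\sigma\in\{0,1\}^M$, such that $x^{i,\sigma_i}$ is the unique choice of $f^\sigma$ in $z_i$. The following argument is standard (Ehrenfeucht et al. 1989).

**Lemma 4.** *If $M$ contexts are shattered and $\delta\le1/4$, every learner needs at least $(M-1)/(8\delta)$ samples, even if it knows that $f$ is one of the $f^\sigma$.*

*Proof.* Choose $\sigma$ uniformly. Give each of $z_2,\dots,z_M$ probability $4\delta/(M-1)$, and give $z_1$ the rest. If $T<(M-1)/(8\delta)$, each $z_i$ with $i\ge2$ is absent from the sample with probability greater than $1/2$. In that case the data are independent of $\sigma_i$, and the learner errs on $z_i$ with probability at least $1/2$. The total error probability exceeds $\delta$. ∎

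**Lemma 5.** *Fix $e$. Let $S_i=[x^{i,0},x^{i,1}]\subseteq P_i$, for $i\le M$, be elementary segments of length greater than $2\varepsilon$ with disjoint nondegenerate $e$-shadows. For $l\ne e$, let $Z_l$ be the union of the $l$-shadows that are single points, and suppose that the other $l$-shadows avoid $Z_l$. Then $M$ contexts are shattered.*

*Proof.* Number the segments in the order of their $e$-shadows. Let $f_e^\sigma$ be strictly convex and differentiable, with derivative $i$ at $x_e^{i,\sigma_i}$, and put $p^i_e=i$.

For $l\neq e$, let $f_l(t)=\sum_{c\in Z_l}|t-c|$. If the $l$-shadow of $S_i$ is a point, let $p_l^i$ lie strictly between the left and right slopes of this function there. Otherwise, let $p_l^i$ be its constant slope on the shadow.

Then $x^{i,\sigma_i}$ minimizes $f^\sigma(x)-p^i\cdot x$ over the whole cube. Every other minimizer agrees with it in coordinate $e$ and in all coordinates that are constant on $S_i$.

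Let $F_i$ be the smallest face containing $S_i$, and let $c^i$ be a vector whose set of maximizers over $P_i$ is $F_i$. The optimal choices in the context $(P_i,p^i+c^i)$ are exactly those minimizers over the cube that lie in $F_i$. Such a point differs from $x^{i,\sigma_i}$ by a vector of $L(F_i)$ whose support is strictly contained in that of $x^{i,1}-x^{i,0}$. The latter vector is elementary, so the difference is zero. ∎

Now fix $e$ and $0<\lambda<\Lambda_e$. For each rational $q\ge0$, the open set $\{\kappa_e>q\}$ is covered by the shadow interiors of countably many elementary segments with ratio above $q$. So countably many segments realize the supremum in Definition 1. By monotone convergence, finitely many of them give a step function with integral greater than $\lambda$.

Over each step, keep the piece of a segment that attains it, and shorten that piece slightly. We obtain finitely many elementary segments with disjoint $e$-shadows and total length greater than $\lambda$.

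Form the sets $Z_l$ from these segments. Delete the finitely many points at which a nonconstant coordinate $l$ takes a value in $Z_l$. None of this depends on $\varepsilon$. For small $\varepsilon$, what remains contains $M\ge\lambda/(2\varepsilon)+1$ disjoint closed segments of length greater than $2\varepsilon$. Lemmas 4 and 5 give $m_{\mathcal P}(\varepsilon,\delta)\ge\lambda/(16\varepsilon\delta)$. This completes the proof of Theorem 1. ∎

### 3.2 Systems of Linear Constraints

For a fixed constraint matrix, the lower bound does not require a limit.

**Corollary 1.** *Let $\ker A\ne\{0\}$, and let $\mathcal P$ consist of all nonempty sets $\{x\in[0,1]^d:Ax=b\}$. For $\varepsilon\le1/16$ and $\delta\le1/4$,*
$$\frac{\kappa_A}{64\,\varepsilon\delta}\le m_{\mathcal P}(\varepsilon,\delta)\le\frac{3d^2\kappa_A}{\varepsilon\delta}.$$

*Proof.* Each $L(F)$ is obtained from $\ker A$ by requiring some coordinates to vanish. Its elementary vectors are therefore elementary in $\ker A$. So $\Lambda\le d\kappa_A$, and Theorem 1 gives the upper bound.

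For the lower bound, take an elementary $g$ with $\|g\|=1$ and $g_e=1/\kappa_A$. For $i\le M=\lfloor\kappa_A/(4\varepsilon)\rfloor$, let $x^{i,0}$ have coordinate $e$ equal to $4\varepsilon(i-1)/\kappa_A$ and all other coordinates equal to $1/2$. Put $x^{i,1}=x^{i,0}+3\varepsilon g$ and $b^i=Ax^{i,0}$.

The midpoints are interior to the cube, so the segments are elementary. Their $e$-shadows are disjoint, and each other coordinate is constant on all of them or on none. Lemmas 4 and 5 apply, and $M-1\ge\kappa_A/(8\varepsilon)$. ∎

## 4 Economic Applications

### 4.1 Buyers with Combinatorial Constraints

Elementary vectors in the kernel of a totally unimodular matrix are multiples of $\{0,\pm1\}$-vectors, by Cramer's rule. Theorem 1 therefore gives the following.

**Corollary 2.** *If $L(F)$ is the kernel of a totally unimodular matrix for every face of every $P\in\mathcal P$, then $m_{\mathcal P}(\varepsilon,\delta)\le3d^2/(\varepsilon\delta)$ for $\varepsilon\le1/3$ and $\delta\le1/4$.*

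This covers flow and assignment polytopes, polymatroids, and intersections of two polymatroids (Schrijver 2003).

It also covers some nonseparable utilities. Suppose a buyer chooses at most one unit in total and has utility $\sum_Su_S(\sum_{e\in S}x_e)$ with concave $u_S$. Let $S$ range over two laminar families, such as categories and brands. Appending the subtotals as coordinates makes the utility separable and the constraints totally unimodular.

For a single budget constraint whose positive prices differ by a factor at most $R$, we have $\kappa_e\le R$. So $O(d^2R/(\varepsilon\delta))$ samples suffice to predict the bundle itself.

Without constraints, $O(d/(\varepsilon\delta))$ samples suffice. Indeed, for the cube, (2) holds in each coordinate separately. No coordinate in Lemma 3 is then far, and cells of width $\varepsilon/2$ are enough. Even totally unimodular constraints can cost polynomially more.

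**Proposition 1.** *For every prime $r$, there is a family of flow polytopes on $d=2r^2+1$ labeled unit-capacity arcs with $m_{\mathcal P}(\varepsilon,\delta)=\Omega(d^{3/2}/(\varepsilon\delta))$ for $\varepsilon\le1/3$ and $\delta\le1/4$.*

*Proof.* We use a standard code with many disjoint recovery sets (see Fazeli, Vardy, and Yaakobi 2015). There is one arc for each point of $\mathbb F_r^2$, one for each nonvertical line, and one *meter* arc.

The network for a point $a$ joins a source to a sink by the meter and by $r$ disjoint paths. The path for a nonvertical line $\ell\ni a$ consists of the arc $\ell$ and the arcs of $\ell\setminus\{a\}$. All other arcs are dead ends and carry no flow. The family consists of these networks with all feasible demands.

Let $\eta=3\varepsilon/r$ and $n=\lfloor1/\eta\rfloor$. Choose signs $\sigma_{a,k}=\pm1$ for $k\le n$, and set $\sigma_{a,n+1}=0$. On the cell $[(k-1)\eta,k\eta]\cap[0,1]$, give arc $a$ the slope $3rk+\sigma_{a,k}$ and arc $\ell$ the slope $3rk-\sum_{a'\in\ell}\sigma_{a',k}$. These slopes increase with $k$. The meter has zero cost and zero price.

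The context $(a,k)$, for $k\le n$, uses the network for $a$, demand $rk\eta$, and price $3rk$ on all other arcs. Each path then has net slope $3r^2(k'-k)-\sigma_{a,k'}$ on cell $k'$. Its unique best flow is $k\eta$ if $\sigma_{a,k}=1$, and $(k-1)\eta$ otherwise. Both are feasible, with meter flow $0$ and $3\varepsilon$ respectively. Thus $r^2n$ contexts are shattered, and Lemma 4 applies. ∎

We do not determine the optimal power of $d$ in Corollary 2. It lies between $3/2$ and $2$.

### 4.2 Predicting Traffic

Consider a directed network with $d$ edges, total demand at most $1$, and tolls $\tau\ge0$. The latencies $\ell_e$ are continuous, nondecreasing, and positive at positive loads. In a Wardrop equilibrium, all traffic uses shortest paths for the edge costs $\ell_e(x_e)+\tau_e$. Equivalently, the loads minimize
$$\sum_e\int_0^{x_e}\ell_e(t)\,dt+\tau\cdot x \tag{4}$$
over the loads of path flows that meet the demands (Beckmann, McGuire, and Winsten 1956). The learner sees tolls, demands and all edge loads.

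**Theorem 2.** *Suppose that equilibrium loads are almost surely unique, and let $\delta\le1/4$.*

*(a) If all trips share an origin, or all share a destination, then $3d^2/(\varepsilon\delta)$ samples suffice for $\varepsilon\le1/3$, under every distribution of tolls and demands. For rational tolls and demands, the learner runs in polynomial time.*

*(b) For every $k\ge1$, there is a network with $12k+9$ edges and two origin–destination pairs on which every learner needs $(2^k-1)/(8\delta)$ samples for $\varepsilon=1/20$. This holds even if demands are fixed, only two tolls vary, and only one latency is unknown, with slopes in $[2/3,2]$.*

*Proof of (a).* Let $A$ be the node–edge incidence matrix and $b$ the vector of net demands. Path flows lie in $\{x\in[0,1]^d:Ax=b\}$. A minimizer of (4) over this polytope has no flow cycle, because removing one lowers the cost. With a common origin or destination, it therefore decomposes into paths that meet the demands. So the equilibrium is a choice of the form (1), with $p=-\tau$. Since $A$ is totally unimodular, Corollary 2 applies with a uniform grid.

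*Proof of (b).* We build a network that doubles a small deviation $k$ times.

*The network.* Take $3k+2$ disjoint edges, called *gates*,
$$R,\ W_0,\ U_1,\ V_1,\ W_1,\ \dots,\ U_k,\ V_k,\ W_k,$$
and give them heights $1,\dots,3k+2$ in this order. The terminals $s_1,t_2$ have height $0$, and $t_1,s_2$ have height $3k+3$. Each pair $(s_1,t_1)$ and $(s_2,t_2)$ has demand $1/2$.

Put $\eta=2^{-k-3}$, $\alpha_j=2^{j-1}\eta$, and $q_i=2i\eta$ for $1\le i\le2^k$. The table lists the intended routes, with $1\le j\le k$, and their intended flows in context $i$ for $\sigma\in\{0,1\}^{2^k}$.

| Route | Flow |
|---|---|
| $s_1,W_{j-1},U_j,V_j,t_1$ | $\sigma_i\alpha_j$ |
| $s_1,W_k,t_1$ | $\sigma_i\alpha_{k+1}=\sigma_i/8$ |
| $s_2,W_j,U_j,t_2$ | $(1-\sigma_i)\alpha_j$ |
| $s_2,W_j,V_j,t_2$ | $(1-\sigma_i)\alpha_j$ |
| $s_2,W_0,R,t_2$ | $q_i$ |
| $s_1,t_1$ and $s_2,t_2$ | the remaining demand |

The remaining demands are nonnegative, since $q_i\le1/4$ and the other listed flows of each pair total less than $1/4$.

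For each two consecutive items on a route, add a *connector* from the head of the first to the tail of the second, without duplicates. This adds $9k+7$ edges. A connector across a height difference $\Delta$ has constant latency $2|\Delta|-1$ and no toll.

Every gate except $W_0$ has latency $\ell(t)=t$. The latency of $W_0$ interpolates $(0,0)$ and the points $(q_i+\sigma_i\eta,\ q_i)$ linearly, and then continues with slope $1$. Its slopes lie in $[2/3,2]$. In context $i$, the tolls are $1-\alpha_j$ on $U_j$ and $V_j$, $1-2\alpha_j$ on $W_j$ for $j\ge1$, and $1-q_i$ on $R$ and $W_0$.

*The intended flow is an equilibrium.* It puts load $\alpha_j$ on $U_j$ and $V_j$, load $2\alpha_j$ on $W_j$ for $j\ge1$, load $q_i$ on $R$, and load $q_i+\sigma_i\eta$ on $W_0$. Every gate therefore costs exactly $1$.

An origin–destination path has one more connector than it has gates. Its cost is thus twice its total variation in height, minus $1$. So the shortest paths are the monotone ones. The upward connectors are those of the first pair and the downward connectors are those of the second. Following them shows that the monotone paths are exactly the routes in the table.

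*It is the only equilibrium.* The potential (4) is strictly convex in the gate loads. Every equilibrium therefore has the same gate loads and edge costs, and uses only the listed routes. The gate loads then determine the route flows one at a time, in the order $R,W_0,U_1,V_1,W_1,\dots,W_k$. The demands determine the two direct routes.

The loads in context $i$ depend on $\sigma$ only through $\sigma_i$, and the connector from $s_1$ to $W_k$ carries $\sigma_i/8$. Since $1/8>2\varepsilon$, the $2^k$ contexts are shattered. Lemma 4 finishes the proof. ∎

## 5 Learning from Noisy Choices

So far the learner has seen exact choices. We now let it see a pair $(z,y)$, where $y$ is an imperfect observation.

### 5.1 Arbitrary Noise

Total imbalance still controls the number of samples when data are noisy, incomplete or misspecified. We make no claim about running time here.

**Proposition 2.** *Suppose that $\Lambda<\infty$ and that every $P\in\mathcal P$ has at most $n$ facets. Let $0<\varepsilon<1$ and $D=2d(\Lambda/\varepsilon+1)$. Let $(z,y)$ have any distribution, and let the loss $c(x,y)\in[0,1]$ be $1$-Lipschitz in $x$. With $O(dD\log(D(n+1))/\varepsilon^3)$ samples, one can achieve expected loss at most $\mathbb E\,c(x_f(z),y)+3\varepsilon$ for every cost $f$ with almost surely unique choices.*

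*Proof.* We use the reduction of Hopkins et al. (2022). Draw $T=\lceil(D+1)/\varepsilon\rceil$ contexts. Algorithm 1 depends on an observed choice only through the points $x_e^\pm$ and the smallest face containing it. There are at most $(2D(n+1))^d$ possibilities for each context. Run the algorithm on all combinations, and let $\mathcal H$ contain the predictors obtained with $\gamma>0$.

For each $f$, one combination describes its true choices. By the proof of Theorem 1, the corresponding predictor has expected distance at most $2\varepsilon$ from $x_f$. Minimizing the empirical loss over $\mathcal H$ on $O(\varepsilon^{-2}\log(2|\mathcal H|))$ fresh samples loses at most $\varepsilon$ more in expectation, by Hoeffding's inequality. ∎

### 5.2 Randomly Perturbed Prices

Theorem 2(b) relies on finely tuned tolls. We now show that bounded slopes and some randomness in the prices remove the obstruction.

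The algorithm is in the spirit of the Isotron (Kalai and Sastry 2009) and of online inverse optimization (Bärmann, Pokutta, and Schneider 2017). The last step is an isolation argument, as in smoothed analysis (Beier and Vöcking 2006).

**Theorem 3.** *Let the feasible sets $P\subseteq[0,1]^d$ be arbitrary nonempty compact convex sets, and let every $f_e$ be $1$-Lipschitz. Suppose that $y\in[0,1]^d$ and that $x=\mathbb E[y\mid z]$ is a minimizer in (1). Suppose also that each price has density at most $\rho$, conditionally on $P$ and the other prices. Then a learner that solves one separable convex program per sample achieves*
$$\mathbb E\,\|h(z)-x\|\le4d\sqrt\rho\,\Big(\frac{\ln(T+2)}{T}\Big)^{1/4}.$$

*Proof.* For $1\le k\le T$, let the ramp $r_k$ equal $-1$ up to $(k-1)/T$, equal $1$ from $k/T$ on, and be linear in between. Include also the constants $\pm1$. The convex combinations of these $T+2$ functions are exactly the continuous nondecreasing functions into $[-1,1]$ that are linear on each cell.

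For each $e$, run exponential weights over these functions, and let $\psi^i_e$ be the mixture in round $i$. Let $h_i$ solve (1) for the cost with gradient $\psi^i$, and put $\hat x_i=h_i(z_i)$. Charge each function $r$ the loss
$$r(\hat x_{i,e})\,(y_{i,e}-\hat x_{i,e})\in[-1,1].$$
The regret in each coordinate is at most $\sqrt{2T\ln(T+2)}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Return $h=h_i$ for a uniformly random $i\le T$.

*The prediction is nearly optimal.* Let $\psi^\circ_e$ interpolate slopes of $f_e$ at the points $k/T$. Then $\int_0^1|\psi_e^\circ-f_e'|\le2/T$. Write $\Gamma_i$ for the suboptimality of $\hat x_i$ in (1). Convexity of the cost with gradient $\psi^\circ$, followed by the optimality of $\hat x_i$ for $\psi^i$, gives
$$\Gamma_i\le(\psi^\circ(\hat x_i)-p_i)\cdot(\hat x_i-x_i)+\frac{2d}{T}\le(\psi^i(\hat x_i)-\psi^\circ(\hat x_i))\cdot(x_i-\hat x_i)+\frac{2d}{T}.$$
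Both $\psi^i$ and $\hat x_i$ are fixed before $y_i$ is seen, so $x_i$ may be replaced by $y_i$ in expectation. The sum of the resulting inner products is bounded by the total regret. Hence the suboptimality $\Gamma$ of $h(z)$ satisfies
$$\mathbb E\,\Gamma\le d\sqrt{\frac{2\ln(T+2)}{T}}+\frac{2d}{T}\le4d\sqrt{\frac{\ln(T+2)}{T}}. \tag{5}$$

*A nearly optimal point is usually close.* Let $H(p)=\max_{u\in P}[p\cdot u-f(u)]$. For $\beta>0$, put
$$\Delta_e=H(p+\beta\mathbf 1_e)+H(p-\beta\mathbf 1_e)-2H(p)\ge0,$$
where $\mathbf 1_e$ is the $e$-th coordinate vector. Evaluating the first two maxima at $h(z)$ and $x$, in either order, gives $\beta\,|h(z)_e-x_e|\le\Delta_e+\Gamma$.

As a function of $p_e$, $H$ is convex with slopes in $[0,1]$. Its second derivative is therefore a measure of mass at most $1$. The function $\Delta_e$ is the convolution of this measure with $(\beta-|t|)_+$. So $\int\Delta_e\,dp_e\le\beta^2$ and $\mathbb E\,\Delta_e\le\rho\beta^2$. It follows that
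$$\mathbb E\,\|h(z)-x\|\le d\rho\beta+\mathbb E\,\Gamma/\beta .$$
Optimizing $\beta$ and using (5) proves the theorem. ∎

For traffic with unit total demand and latencies in $[0,1]$, the vector $y$ may be the route of one randomly chosen traveler. If every toll has conditional density at most $\rho$, then $\tilde O(\rho^2d^4/\varepsilon^4)$ such routes, each from an independent day, give expected error $\varepsilon$. This holds for any number of origin–destination pairs.
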